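# Disentangling Latent Dynamics from One Bit: Identifiability of Latent SDEs without Invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that two diffusion regimes with distinct variance ratios identify an additive-noise latent stochastic differential equation (SDE) observed through a $C^2$ diffeomorphism. We remove both smoothness and invertibility. First, their conclusion holds, from the same data, for every injective Borel observation map. Our main theorem then allows any Borel observation map for which some set of readings occurs exactly on a bounded region with nonempty interior. One bit, reporting whether the state lies in an unknown such region, is enough. Suppose the regime can switch along a trajectory, every noise variance changes between regimes, and the drift is Lipschitz up to a bounded term. Then the observed laws determine the latent dimension, the observation map, both covariances and the drift on the whole state space, up to permutation, scaling and translation of the coordinates. No genericity, reversibility or sparsity is required of the drift or the observation map. Counterexamples show that neither switching nor the bounded region can be dropped.

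## 1 Introduction

Causal representation learning asks when indirect measurements determine hidden variables and the mechanisms linking them. For latent SDEs, Wang et al. [1] gave an answer based on changes in the noise. If two environments share a drift and have diagonal diffusion covariances with distinct variance ratios, the latent coordinates and the drift-Jacobian graph are identifiable. They assume that the observation map is a $C^2$ diffeomorphism, single this out as their most restrictive assumption, and leave weaker observation maps open.

**Motivation.** An invertible observation map loses no information about the state. Many instruments lose nearly all of it. They saturate, quantize, or have fewer channels than the system has variables. An extreme case is a detector that fires when the state is in some region and is silent otherwise. We ask whether diffusion shifts identify the latent model even then.

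**Challenges.** The proof in [1] applies Itô's formula to the coordinate change $\tilde g^{-1}\circ g$. For a detector this map does not exist, and the observed path has no covariance matrix to read off. The drift must also be recovered where the observation is constant. Our main observation is that a shared drift cancels in the difference of the two generators. Rapid switching and analytic continuation turn this difference into a free Schrödinger group. That group is unitary and explicit whatever the drift is, and we use it to construct the missing coordinate change.

**Contributions.** ① We extend the theorem of [1] to injective Borel observation maps and locally bounded drifts, with unknown latent dimension (Theorem 3.1). ② We prove identifiability for non-injective Borel maps with a bounded window, including one-bit and noisy sensors (Theorem 3.2 and its corollaries). This is the main result. ③ We show that it fails without switching, without the window, or without distinct ratios (Section 4).

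## 2 Problem setup and target

Fix $T>0$. A *schedule* is a right-continuous step function $e:[0,T]\to\{1,2\}$. Under a schedule, the model is

$$dz_t=f(z_t)\,dt+\Sigma_{e(t)}^{1/2}\,dW_t,\qquad x_t=g(z_t).$$

Here $z_t\in\mathbb R^d$ is a weak solution with continuous paths on $[0,T]$, and $f$ is Borel and locally bounded. The *sensor* $g$ is a Borel map into a standard Borel space $\mathcal Y$, such as $\{0,1\}$ or $\mathbb R^m$. The law of $z_0$ is arbitrary and unknown. It may depend on $e(0)$ but not on the rest of the schedule.

We compare this reference model with a tilded model having the same $\mathcal Y$, but its own dimension $\tilde d$ and initial law. The models *agree* under a schedule if $(x_t)_{0<t\le T}$ and $(\tilde x_t)_{0<t\le T}$ have the same finite-dimensional distributions.

A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix. Our target is *monomial equivalence*: $\tilde d=d$, and for some monomial $L$ and some $c\in\mathbb R^d$,

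$$\tilde g(Lz+c)=g(z),\quad \tilde f(Lz+c)=Lf(z)\quad\text{for a.e. }z,\qquad \tilde\Sigma_e=L\Sigma_eL^\top\quad(e=1,2).$$

## 3 Identifiability theory

### 3.1 Injective sensors

We start with sensors that lose no information. They require no switching.

**Assumptions.** Both theorems use the following conditions from [1].

> **Shared assumptions**
>
> **(A1)** The matrices $\Sigma_1,\Sigma_2,\tilde\Sigma_1,\tilde\Sigma_2$ are diagonal and positive definite.
>
> **(A2)** No two diagonal entries of $\Sigma_2\Sigma_1^{-1}$ coincide.

**Theorem 3.1 (Identifiability without smoothness).** *Assume (A1) and (A2). If $g$ and $\tilde g$ are injective and the models agree under the two constant schedules, then they are monomially equivalent.*

For continuous sensors and drifts, the a.e. identities hold everywhere. Theorem 3.1 therefore contains the main theorem of [1].

**Proof sketch.** Short-time transition probabilities determine distances between sets. Hence $\tilde g^{-1}\circ g$ is a.e. an isometry for each regime, and (A2) makes it monomial affine. See Appendix A.2.

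### 3.2 General sensors

We now replace injectivity by a condition on one set of readings.

> **Additional assumptions for general sensors**
>
> **(B1) (Bounded window)** For some Borel $B\subset\mathcal Y$, the sets $E=g^{-1}(B)$ and $\tilde E=\tilde g^{-1}(B)$ are bounded, and $E$ has nonempty interior.
>
> **(B2) (Drift)** Each of $f,\tilde f$ is the sum of a globally Lipschitz map and a bounded Borel map.
>
> **(B3) (Every variance changes)** The matrices $K=\Sigma_2-\Sigma_1$ and $\tilde K=\tilde\Sigma_2-\tilde\Sigma_1$ are invertible.
>
> **(B4) (Switching)** The models agree under every schedule.

Condition (B1) holds for two detectors $\mathbf 1_E,\mathbf 1_{\tilde E}$ of bounded Borel sets with nonempty interior. It also holds for any two proper continuous maps into $\mathbb R^m$, with $B$ a large ball. These include all diffeomorphisms and scalar sensors such as $|z|^2$. Condition (B3) lets some variances rise and others fall.

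**Theorem 3.2 (Identifiability without invertibility).** *Under (A1), (A2) and (B1)–(B4), the two models are monomially equivalent.*

**Remark 3.3 (One randomized experiment suffices).** Let the schedule be a continuous-time Markov chain with positive rates, started in regime 1 and independent of $(z_0,W)$. Then (B4) can be replaced by equality of the joint laws of schedule and readings. Indeed, the proof uses (B4) only for the expectations in Step 0 of Appendix A.3. These then agree for a.e. choice of switching times, and they are continuous in those times.

**Proof sketch.** Conditional expectations of future readings, taken in both models at once, span a subspace of $L^2(\mathbb R^d)\oplus L^2(\mathbb R^{\tilde d})$. In the limit of zero duration, the projection $\Pi$ onto this subspace commutes with the Schrödinger group of $K$. The kernel of this group on the window yields the dimension and two functions with invertible Hessians whose multiplication operators commute with $\Pi$. High-frequency limits show that their squared partial derivatives also commute with $\Pi$. In suitable coordinates, this forces $\Pi$ to act on the window as a finite combination of coordinate reflections. Wave packets sent out from the window then show that one of these reflections matches the drifts and sensors on the whole space. The full proof is in Appendix A.3.

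**Corollary 3.4 (Drift-Jacobian graph).** *Under either theorem, suppose $f,\tilde f\in C^1$, and let $L$ send the $j$th axis to the $\pi(j)$th. Then, for every $z$,*

$$\partial_jf_i(z)\ne0\iff\partial_{\pi(j)}\tilde f_{\pi(i)}(Lz+c)\neq0.$$

**Corollary 3.5 (Noisy sensors).** *Suppose readings at distinct times are conditionally independent given the latent path, with laws $\Lambda(z_t,\cdot)$ for an unknown Markov kernel $\Lambda$. Theorem 3.2 holds for the measure-valued sensors $g(z)=\Lambda(z,\cdot)$ and $\tilde g(z)=\tilde\Lambda(z,\cdot)$, with (B4) assumed only for the noisy readings.*

## 4 The identifiability boundary

Take $d=2$ and $z_0=\tilde z_0=0$. In the first two examples, $f(z)=\tilde f(z)=-z$ and

$$\Sigma_1=\tilde\Sigma_1=\operatorname{diag}(1,2),\qquad\Sigma_2=\operatorname{diag}(3,8),\qquad\tilde\Sigma_2=\operatorname{diag}(8,3).$$

The sets of variance ratios, $\{3,4\}$ and $\{8,3/2\}$, differ. So these models are not monomially equivalent.

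**Without switching.** Let both sensors be the indicator of the unit disc. The models agree under each constant schedule, since exchanging the two coordinates preserves the drift and the disc. All assumptions except (B4) hold. Thus the data used in [1] no longer suffice once injectivity is dropped.

**Without a window.** Let both sensors be $z_1+z_2$. In both models the reading is an Ornstein–Uhlenbeck process with noise variance $3$ in regime 1 and $11$ in regime 2. All assumptions except (B1) hold.

**Without distinct ratios.** Take $\Sigma_1=I$, $\Sigma_2=2I$, $f(z)=-\operatorname{diag}(1,2)z$ and the disc sensor. Rotating the model by $45^\circ$ preserves all observed laws and adds two edges to the graph.

## 5 Related work

Singer and Coifman [2] used local covariances to undo nonlinear mixing of diffusions. Hasan et al. [3] identified an Euler-discretized latent SDE up to isometry from an injective differentiable decoder, and Wang and Qiao [4] build on this under a full-rank assumption. The closest work is [1], from which we take the model, conditions (A1)–(A2), Lemma A.1 and the passage from drifts to graphs. Theorem 3.1 is also related to Tehranchi's theorem [5] that maps preserving Brownian motion are affine.

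In discrete time, CaRiNG [6] permits non-invertible mixing but assumes that the state can be recovered from several consecutive observations. Scenery reconstruction [7, 8] recovers a binary sensor on a cycle or torus when the dynamics are known. Albeverio and Marinelli [9] recover a drift inside a domain from transition densities observed outside it. We know of no earlier theorem that identifies an unknown drift together with an arbitrary sensor satisfying (B1).

Several tools are borrowed. The short-time formula in Appendix A.2 is an elementary case of Varadhan's asymptotics for sets [10, 11]. Spans of conditional expectations are standard for hidden Markov models [12]. Extracting distance functions from invariant subspaces follows the boundary control method [13]. The differentiation argument in Step 3 of Appendix A.3 comes from Helgason's support theorem [14]. Lemma A.3 is a form of Egorov's theorem, proved with wave packets as in [15].

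## 6 Discussion and limitations

Diffusion shifts can identify a latent model even when the readings reveal very little about its current state. Theorem 3.2 concerns the model and does not claim to recover individual latent paths. It also gives no estimator or rate, and its use of analytic continuation suggests that estimation may be ill-conditioned. Compared with [1], it requires (B2)–(B4) in exchange for dropping invertibility. Section 4 shows that some switching is needed. We do not know whether (B2) and (B3) can be removed, or whether a bounded number of switches suffices.

## Appendix A. Deferred technical material

All $L^2$ spaces are complex and use Lebesgue measure. We write $C:\nabla^2=\sum_{i,j}C_{ij}\partial_i\partial_j$, and identify a function with its multiplication operator.

### A.1 Auxiliary lemmas

We use four published results.

**(F1) Girsanov's theorem** [16, Ch. 7; 17, Ch. 5]. In regime $e$, the law of a non-exploding solution on $[0,t]$ is equivalent to that of $z_0+\Sigma_e^{1/2}W$. Its density is

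$$M_t=\exp\Big(\int_0^t\vartheta\cdot dW-\tfrac12\int_0^t|\vartheta|^2ds\Big),$$

where $\vartheta=\Sigma_e^{-1/2}f$ is evaluated along the driftless path. If $f$ has linear growth, solutions exist from every starting point, are unique in law, and are Markov.

In particular, $z_t$ has a positive density for $t>0$. Cauchy–Schwarz gives $(\mathbb EM_t^2)^2\le\mathbb E\exp(6\int_0^t|\vartheta|^2ds)$. Under (B2), it follows that $M_t\to1$ in $L^2$ as $t\to0$, from each starting point. It also follows that there is $t_0>0$ such that, for every bounded set $U$,

$$|\mathbb E_y u(z_t)|^2\le C_U\,\mathbb E|u(y+\Sigma_e^{1/2}W_t)|^2\qquad(y\in U,\ t\le t_0).\tag{1}$$

**(F2) Semigroup theorems** [18, Chs. II–III]. All semigroups here are strongly continuous, with norm at most $e^{\omega t}$ for some $\omega$.

- (Lumer–Phillips) If $A$ is densely defined, $A-\omega$ is dissipative, and $\lambda-A$ has dense range for some $\lambda>\omega$, then the closure of $A$ generates such a semigroup.
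- (Trotter) If generators satisfy $C=A+A'$ on a core for $C$, then $(e^{tA/n}e^{tA'/n})^n\to e^{tC}$ strongly.
- (Trotter–Kato) If generators $A_n$ with a common $\omega$ converge to a generator $A$ on a core for $A$, then $e^{tA_n}\to e^{tA}$ strongly.

**(F3) Lusin property of convex functions** [19, 20]. A convex function on $\mathbb R^d$ agrees with a $C^2$ function outside a set of arbitrarily small measure.

**(F4) Lusin–Souslin theorem** [21, §15]. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

Call a real function *$k$-tame* if its domain splits, up to a null set, into countably many Borel pieces on each of which it agrees with a function in $C^k(\mathbb R^d)$. Its derivatives up to order $k$ are defined piecewise. They are well defined a.e., since the gradient of a $C^1$ function vanishes a.e. on its zero set. By (F3), convex functions are 2-tame. Comparing with a supporting affine function at density points of the pieces shows that, a.e., the piecewise gradient is the classical one and the piecewise Hessian is positive semidefinite.

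**Lemma A.1 (Simple spectrum, from [1]).** *Assume (A1) and (A2). If $L$ is invertible and $L\Sigma_eL^\top=\tilde\Sigma_e$ for $e=1,2$, then $L$ is monomial. If also $\tilde\Sigma_e=\Sigma_e$, then $L$ is a sign matrix, that is, diagonal with entries $\pm1$.*

*Proof.* We have $L(\Sigma_2\Sigma_1^{-1})L^{-1}=\tilde\Sigma_2\tilde\Sigma_1^{-1}$. The eigenspaces of both diagonal matrices are therefore the coordinate axes, and $L$ sends each axis to the one with the same eigenvalue. In the second case $L$ is diagonal, and $L\Sigma_1L^\top=\Sigma_1$ gives $L^2=I$. ∎

Let $S_\tau=\exp(\tfrac{i\tau}2K:\nabla^2)$ be the unitary Fourier multiplier with symbol $e^{-i\tau p^\top Kp/2}$.

**Lemma A.2 (Complex covariances).** *Assume (A1) and (B2). For $0\le\operatorname{Re}\zeta\le1$, define $\mathcal L^\zeta=\frac12(\Sigma_1+\zeta K):\nabla^2+f\cdot\nabla$ on $C_c^\infty(\mathbb R^d)$.*

*(a) Its closure generates a semigroup $P_t^\zeta$ on $L^2$ with $\|P_t^\zeta\|\le e^{\omega t}$, where $\omega$ does not depend on $\zeta$. The domain contains all Schwartz functions.*

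*(b) For $t\le t_0$, the operators $P_t^0$ and $P_t^1$ are the transition operators of regimes 1 and 2.*

*(c) For $\zeta\in(0,1)$, $(P^0_{(1-\zeta)t/n}P^1_{\zeta t/n})^n\to P_t^\zeta$ strongly.*

*(d) For $u,v\in L^2$, the function $\zeta\mapsto\langle P_t^\zeta u,v\rangle$ is holomorphic on $0<\operatorname{Re}\zeta<1$.*

*(e) For $\tau\in\mathbb R$, $P_t^{1/2+i\tau/t}\to S_\tau$ strongly as $t\downarrow0$.*

*Proof.* (a) Choose $\delta>0$ with $\Sigma_1,\Sigma_2\succeq\delta I$. We treat $\mathcal L=\frac12C:\nabla^2+f\cdot\nabla$ for any diagonal $C$ with $\operatorname{Re}C\succeq\delta I$. Write $f=f_0+f_1$ with $f_0$ Lipschitz and $f_1$ bounded. Integration by parts gives

$$\operatorname{Re}\langle\mathcal Lu,u\rangle\le-\tfrac\delta4\|\nabla u\|^2+\omega\|u\|^2,\qquad\omega=\tfrac12\|\operatorname{div}f_0\|_\infty+\|f_1\|_\infty^2/\delta.$$

Let $\lambda>\omega$, and let $v\in L^2$ be orthogonal to $(\lambda-\mathcal L)C_c^\infty$. Then $\frac12\bar C:\nabla^2v=\lambda v+\operatorname{div}(fv)\in H^{-1}_{\rm loc}$, so $v\in H^1_{\rm loc}$ by ellipticity. Let $\eta_n=\eta(\cdot/n)$, where $\eta$ is a smooth cutoff equal to $1$ on the unit ball. Testing with $\eta_n^2v$ and applying the preceding estimate to $\eta_nv$ gives

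$$(\lambda-\omega)\|\eta_nv\|^2\le C'\int\big(|\nabla\eta_n|^2+|f||\nabla\eta_n|\big)|v|^2\le C''\int_{|z|\ge n}|v|^2\longrightarrow0.$$

So $v=0$, and Lumer–Phillips applies. The same cutoffs approximate Schwartz functions in graph norm.

(b) Let $\bar P_t$ be the transition operator and $U$ a ball. By (1), $\bar P_t:L^2(\mathbb R^d)\to L^2(U)$ is bounded uniformly for $t\le t_0$. Itô's formula gives $\bar P_tu-u=\int_0^t\bar P_s\mathcal Lu\,ds$ on $C_c^\infty$. Thus $\bar P_t$ is strongly continuous, and the identity extends to the domain of the closure. For $u$ in that domain, $s\mapsto\bar P_sP_{t-s}u$ has zero derivative in $L^2(U)$. Hence $\bar P_t=P_t$.

(c) Apply Trotter's formula to $\mathcal L^\zeta=(1-\zeta)\mathcal L^0+\zeta\mathcal L^1$.

(d) Apply it instead with $A=\frac\delta2\Delta+f\cdot\nabla$ and $A'=\frac12(\Sigma_1+\zeta K-\delta I):\nabla^2$. The operators $e^{tA'}$ are contractive Fourier multipliers, holomorphic in $\zeta$. So $\langle P_t^\zeta u,v\rangle$ is a bounded pointwise limit of holomorphic functions.

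(e) On $C_c^\infty$, we have $t\mathcal L^{1/2+i\tau/t}=t\mathcal L^{1/2}+\frac{i\tau}2K:\nabla^2\to\frac{i\tau}2K:\nabla^2$. Apply Trotter–Kato. ∎

**Lemma A.3 (Transport of bounded functions).** *Let $\alpha\in C^2(\mathbb R^d)$ be real, and suppose $\Phi=\mathrm{id}+tK\nabla\alpha$ is bi-Lipschitz on an open ball $U$. Put $J_\varepsilon u=S_{\varepsilon t}(e^{i\alpha/\varepsilon}u)$. For $b\in L^\infty(\mathbb R^d)$ and $u\in L^2(U)$,*

$$\|bJ_\varepsilon u-J_\varepsilon((b\circ\Phi)u)\|\to0\qquad(\varepsilon\downarrow0).$$

*Proof.* Since $J_\varepsilon$ is an isometry, we may assume $u\in C_c^1(U)$ and $|b|\le1$. Tile space by cubes $y_k+\sqrt\varepsilon\,(0,1)^d$ and keep the $O(\varepsilon^{-d/2})$ cubes meeting $\operatorname{supp}u$. On the $k$th cube, write

$$e^{i\alpha(z)/\varepsilon}u(z)=e^{i\nabla\alpha(y_k)\cdot(z-y_k)/\varepsilon}\,\chi_k\big((z-y_k)/\sqrt\varepsilon\big).$$

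The profiles $\chi_k$ are bounded in $C^1((0,1)^d)$ uniformly in $k$ and $\varepsilon$, so they form a precompact subset of $L^2$. Given $\eta>0$, replace each by an $\eta$-close member $\chi_k'$ of a fixed finite subset of $C_c^\infty((0,1)^d)$. Let $v_k$ be the image of the resulting $k$th term under $S_{\varepsilon t}$. The cubes are disjoint, so for Lipschitz $b'$ with $|b'|\le1$,

$$\Big\|J_\varepsilon u-\sum_kv_k\Big\|\le C\eta,\qquad\Big\|J_\varepsilon((b'\circ\Phi)u)-\sum_kb'(\Phi y_k)v_k\Big\|\le C\eta+O(\sqrt\varepsilon).$$

The symbol of $S_\tau$ gives the Galilean identity

$$S_{\varepsilon t}(e^{ip\cdot z/\varepsilon}v)=e^{i(p\cdot z-tp^\top Kp/2)/\varepsilon}\,(S_{\varepsilon t}v)(z-tKp).\tag{2}$$

By scaling, $|v_k(z)|=|(S_t\chi_k')((z-\Phi y_k)/\sqrt\varepsilon)|$. The finitely many functions $S_t\chi_k'$ are Schwartz. The points $\Phi y_k$ are bounded and separated by a constant multiple of $\sqrt\varepsilon$. Hence

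$$\sum_k\big(1+|z-\Phi y_k|/\sqrt\varepsilon\big)|v_k(z)|\le C_\eta(1+|z|)^{-d}.$$

The upper limit of the norm in the lemma is therefore at most

$$2C\eta+C_\eta\|(b-b')(1+|z|)^{-d}\|+\|((b-b')\circ\Phi)u\|.$$

Let $b'\to b$ a.e., and then let $\eta\to0$. ∎

### A.2 Proof of Theorem 3.1

**Step 0: A measurable coordinate change.** Both latent states have positive densities at positive times. By (F4) and equality of the observed laws, $\varphi=\tilde g^{-1}\circ g$ is a Borel bijection between conull subsets of $\mathbb R^d$ and $\mathbb R^{\tilde d}$. It preserves null sets in both directions. In each regime, $(\varphi(z_t))_{t>0}$ and $(\tilde z_t)_{t>0}$ have the same finite-dimensional distributions.

**Step 1: Distances.** Fix a regime $e$, and put $s=T/2$ and $|v|_e^2=v^\top\Sigma_e^{-1}v$. For bounded Borel sets $A,A'$ of positive measure,

$$\lim_{\varepsilon\downarrow0}2\varepsilon\log\mathbb P(z_s\in A,\ z_{s+\varepsilon}\in A')=-\operatorname*{ess\,inf}_{(y,z)\in A\times A'}|y-z|_e^2.\tag{3}$$

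If the drift is zero after time $s$, this follows from the Gaussian kernel and the convergence of $L^p$ norms to the $L^\infty$ norm. If it is bounded, every positive and negative moment of the Girsanov density on $[s,s+\varepsilon]$ stays bounded. Hölder's inequality with exponent tending to $1$ then gives the same limit. In general, set the drift to zero outside a ball of large radius $r$ after time $s$. This changes the probability by at most the chance of leaving that ball from $A$. For small $\varepsilon$ that chance is at most $Ce^{-r^2/(C\varepsilon)}$, with $C$ independent of $r$. Taking $r$ large proves (3).

**Step 2: Conclusion.** Let $y,z$ be points of approximate continuity of $\varphi$; a.e. point is one. Let $A=\{v:|v-y|<\eta,\ |\varphi(v)-\varphi(y)|<\eta\}$, and define $A'$ likewise at $z$. Apply (3) to $A,A'$ and, in the tilded model, to their images. As $\eta\to0$, we find that $\varphi$ preserves the regime-$e$ distance between $y$ and $z$.

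So $\varphi$ agrees a.e. with an affine isometric embedding $z\mapsto Lz+c$. Its image is conull, so $\tilde d=d$ and $\tilde\Sigma_e=L\Sigma_eL^\top$ for both $e$. Lemma A.1 makes $L$ monomial. Finally, the continuous processes $Lz_t+c$ and $\tilde z_t$ have the same law. Uniqueness of the semimartingale decomposition and positivity of the densities give $\tilde f(Lz+c)=Lf(z)$ a.e. ∎

### A.3 Proof of Theorem 3.2

Let $X=\mathbb R^d\sqcup\mathbb R^{\tilde d}$, and call its two parts *components*. On each component, $f,g,\Sigma_e,K,P_t^\zeta,S_\tau$ denote the objects of the corresponding model. We call $E$ and $\tilde E$ the *windows*, and put $\Omega=E\sqcup\tilde E$. Choose $t_0\le T/3$ so that (1) holds in both models and both regimes.

**Step 0: Subspaces linking the two models.**

A *word* of duration $t_1+\dots+t_n$ is a function

$$(h_0\circ g)\,P^{\zeta_1}_{t_1}(h_1\circ g)\cdots P^{\zeta_n}_{t_n}(h_n\circ g)\,\mathbf 1_\Omega\in L^2(X),$$

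where $n\ge0$, $\zeta_i\in\{0,1\}$, and the $h_i:\mathcal Y\to\mathbb R$ are bounded and Borel. For $\sigma\ge0$, put

$$R_\sigma=\bigcap_{\sigma'>\sigma}\overline{\operatorname{span}}\{\text{words of duration at most }\sigma'\}.$$

Then $R_\sigma=\bigcap_{\sigma'>\sigma}R_{\sigma'}$. Each $R_\sigma$ is invariant under complex conjugation and under multiplication by every bounded $h\circ g$. We claim that

$$\mathbf 1_\Omega\in R_0,\qquad\mathbf 1_E\notin R_0.\tag{4}$$

The first statement is immediate. For the second, run both models in regime 1 and set

$$\ell(u)=\mathbb E[\mathbf 1_E(z_{t_0})u(z_{2t_0})]-\mathbb E[\mathbf 1_{\tilde E}(\tilde z_{t_0})u(\tilde z_{2t_0})].$$

By (1), $\ell$ is bounded on $L^2(X)$. Let $u$ be a word of duration at most $t_0$. By Lemma A.2(b) and the Markov property, the two terms of $\ell(u)$ are expectations of the same function of the readings under the same schedule. So (B4) gives $\ell=0$ on $R_0$. But $\ell(\mathbf 1_E)=\mathbb P(z_{t_0}\in E,\ z_{2t_0}\in E)>0$ by (F1).

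**Step 1: Invariance under the Schrödinger group.**

The inclusion $P_t^\zeta R_\sigma\subset R_{\sigma+t}$ holds for $\zeta\in\{0,1\}$, and hence for $\zeta\in(0,1)$ by Lemma A.2(c). For $u\in R_\sigma$ and $v\perp R_{\sigma+t}$, the holomorphic function $\langle P_t^\zeta u,v\rangle$ thus vanishes on $(0,1)$. So the inclusion holds on the whole open strip. Lemma A.2(e) now gives $S_\tau R_\sigma\subset R_\sigma$ for every real $\tau$.

Let $\Pi_\sigma$ be the orthogonal projection onto $R_\sigma$, and put $\Pi=\Pi_0$. The family of operators $S_\tau$ and $h\circ g$ is closed under adjoints, so its members commute with every $\Pi_\sigma$. In particular, $\mathbf 1_\Omega=\mathbf 1_B\circ g$ does.

Let $\mathcal M$ be the $\sigma$-algebra of measurable subsets of $\Omega$ whose indicators commute with every $\Pi_\sigma$. Call a function on $\Omega$ *shared* if it is $\mathcal M$-measurable, and extend it by zero to $X$. By the spectral theorem, a bounded real function on $\Omega$ is shared exactly when it maps every $R_\sigma$ into itself. By (4), $\mathbf 1_E$ is not shared.

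**Step 2: The dimension.**

By (4), $(I-\Pi)\mathbf 1_{\tilde E}=-(I-\Pi)\mathbf 1_E\ne0$. Since $\mathbf 1_E\perp\mathbf 1_{\tilde E}$,

$$\langle\Pi\mathbf 1_E,\mathbf 1_{\tilde E}\rangle=\|(I-\Pi)\mathbf 1_E\|^2>0.\tag{5}$$

In particular, $|\tilde E|>0$. Using (B3), put $q(z)=\frac12z^\top K^{-1}z$. For $s>0$, the kernel of $S_{1/s}$ on the reference component is $\kappa s^{d/2}e^{isq(y-z)}$, with a constant $\kappa\ne0$ depending only on $K$. On the other component it has the same form, with $\tilde\kappa$ and $\tilde d$.

The operator $A_s=\mathbf 1_\Omega S_{1/s}\mathbf 1_\Omega$ commutes with $\Pi$. Compare the leading terms of

$$\langle\Pi A_s\mathbf 1_E,\mathbf 1_{\tilde E}\rangle=\langle A_s\Pi\mathbf 1_E,\mathbf 1_{\tilde E}\rangle$$

as $s\downarrow0$. They are $\kappa|E|s^{d/2}$ and $\tilde\kappa|\tilde E|s^{\tilde d/2}$, each multiplied by the number in (5). Hence $d=\tilde d$ and $\kappa|E|=\tilde\kappa|\tilde E|$.

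Write $E_y$ for the window in the component of $y$. On $L^2(\Omega)$, define

$$Q_\psi u(y)=\frac1{|E_y|}\int_{E_y}\psi(q(y-z))\,u(z)\,dz.$$

For $\psi(r)=e^{isr}$ with $s>0$, this is a nonzero scalar multiple of $A_s$. Taylor expansion in $s$ and the Weierstrass theorem show that $Q_\psi$ commutes with every $\Pi_\sigma$ for every continuous $\psi$.

**Step 3: Shared functions with invertible Hessians.**

Put

$$a^+(y)=\operatorname*{ess\,sup}_{z\in E_y}q(y-z),\qquad a^-(y)=\operatorname*{ess\,inf}_{z\in E_y}q(y-z).$$

We show that their restrictions to $\Omega$ are shared. Fix $r\in\mathbb R$, and let $\Psi$ be the space of smooth functions vanishing on $(-\infty,r]$. The space $\mathcal N=\bigcap_{\psi\in\Psi}\ker Q_\psi$ is invariant under every $\Pi_\sigma$. It contains $L^2(\Omega\cap\{a^+\le r\})$.

For the reverse inclusion, take $u\in\mathcal N$ and work on one component. The smooth function $y\mapsto\int\psi(q(y-z))u(z)\,dz$ vanishes a.e. on the window. So does its gradient,

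$$\int\psi'(q(y-z))\,K^{-1}(y-z)\,u(z)\,dz.$$

Differentiation maps $\Psi$ onto $\Psi$, so $z_ju\in\mathcal N$ for each $j$. By induction, every polynomial multiple of $u$ lies in $\mathcal N$. The window is bounded, so $\psi(q(y-z))u(z)=0$ for a.e. pair $y,z$ in it. Taking $\psi>0$ on $(r,\infty)$ gives $u=0$ a.e. on $\{a^+>r\}$. Thus $\mathcal N=L^2(\Omega\cap\{a^+\le r\})$, and $a^+$ is shared. Replacing $q$ by $-q$ treats $a^-$.

On each component, $a^+=q+w_1$ and $a^-=q-w_2$ with $w_1,w_2$ finite and convex. Let $H_1,H_2\succeq0$ be their Hessians. For real $\mu$, the function $a^++\mu(a^+-a^-)$ is shared and 2-tame, with Hessian

$$K^{-1}+H_1+\mu(H_1+H_2).$$

This matrix is invertible at $\mu=i$. Indeed, for a kernel vector $v$, taking imaginary parts gives $v^*(H_1+H_2)v=0$. Then $H_1v=H_2v=0$, so $K^{-1}v=0$. At a.e. point the determinant is therefore a nonzero polynomial in $\mu$. By Fubini, for a.e. real $\mu$ the Hessian is invertible a.e. Fix two such values, and call the resulting functions $a$ and $a'$.

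On each component, *the map $(\nabla a,\nabla a')$ is injective* on the conull set where $w_1,w_2$ are differentiable. To see this, suppose it takes the same value at $y$ and $z$. Then so do $\nabla a^+$ and $\nabla(w_1+w_2)$. The two nonnegative numbers $(\nabla w_i(y)-\nabla w_i(z))\cdot(y-z)$ have sum zero, so both vanish. By convexity, the tangent plane of $w_i$ at $y$ then also touches its graph at $z$, so $\nabla w_i(y)=\nabla w_i(z)$. Hence $\nabla q(y)=\nabla q(z)$, and $y=z$.

**Step 4: Two rules for producing shared functions.**

**(R1)** *If $b,b'$ are shared and 1-tame, then $\nabla b^\top\Sigma_e\nabla b'$ is shared for $e=1,2$. Hence so is $\nabla b^\top K\nabla b'$.*

Let $P_t$ be the semigroup of regime $e$. The operator

$$V_\varepsilon=\mathbf 1_\Omega e^{-ib/\varepsilon}P_{\varepsilon^2}\,e^{ib/\varepsilon}\mathbf 1_\Omega$$

maps $R_\sigma$ into $R_{\sigma+\varepsilon^2}$. Take a bounded $u\in L^2(X)$. Let $y\in\Omega$ be a Lebesgue point of $u$ and a density point of a piece on which $b$ is $C^1$. For the process started at $y$, the law of $(z_{\varepsilon^2}-y)/\varepsilon$ tends to $N(0,\Sigma_e)$ in total variation, since $M_{\varepsilon^2}\to1$. Therefore

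$$V_\varepsilon u(y)\to\exp\big(-\tfrac12\nabla b(y)^\top\Sigma_e\nabla b(y)\big)\,u(y).$$

Dominated convergence and uniform boundedness of $V_\varepsilon$ give strong convergence. The limit preserves each $R_\sigma$, so $\nabla b^\top\Sigma_e\nabla b$ is shared. Polarization proves (R1).

Now put $\xi=\nabla a$, $H=\nabla^2a$ and $\Phi_t(z)=z+tK\xi(z)$ on $\Omega$. Call $t$ *admissible* if $I+tKH$ is invertible a.e. By Fubini, a.e. $t$ is admissible. For such $t$, the inverse function theorem splits $\Omega$, up to a null set, into countably many pieces with the following property. On each piece, $a$ agrees with a $C^2$ function that satisfies the hypothesis of Lemma A.3 on a ball containing the piece. In particular, preimages of null sets under $\Phi_t$ are null.

**(R2)** *If $b$ is shared and $t$ is admissible, then $b\circ\Phi_t$ is shared.*

We may assume $b$ is bounded, by passing to $\arctan b$. The isometry $J_\varepsilon=S_{\varepsilon t}e^{ia/\varepsilon}:L^2(\Omega)\to L^2(X)$ commutes with every $\Pi_\sigma$. Hence so does $J_\varepsilon^*bJ_\varepsilon$. Lemma A.3, applied piece by piece, shows that this operator converges strongly to $b\circ\Phi_t$. This proves (R2).

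**Step 5: Separating the coordinates.**

Let $D,D'$ be real diagonal matrices, constant on each component. We claim:

$$\text{if }b=\tfrac12\xi^\top D\xi\text{ and }b'=\tfrac12\xi^\top D'\xi\text{ are shared, then so is }\xi^\top DK^{-1}D'\xi.\tag{6}$$

Choose shared 1-tame functions $b_1,b_2,\dots$ that maximize $\int_\Omega\dim V$, where $V(z)=\operatorname{span}_i\nabla b_i(z)$. The maximum is attained by the union of a maximizing sequence of countable families. By maximality, the gradient of every shared 1-tame function lies in $V$ a.e.

The function $n=1+\dim V$ is shared, since it is determined by the Gram matrices in (R1). On each piece, $\Phi_t$ is the restriction of a map that tends to the identity locally in $C^1$ as $t\to0$. So $n\circ\Phi_t\to n$ in measure on $\Omega$. Choose distinct admissible $t_m\to0$ along which this convergence holds a.e. Recall that $n$ is integer-valued and zero off $\Omega$. Thus, for a.e. $z$ and $t=t_m$ with $m$ large,

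$$\Phi_tz\in\Omega,\qquad\dim V(\Phi_tz)=\dim V(z).$$

The functions $b_i\circ\Phi_t$ are 1-tame, and shared by (R2). Their gradients

$$\nabla(b_i\circ\Phi_t)(z)=(I+tH(z)K)\,\nabla b_i(\Phi_tz)\tag{7}$$

therefore lie in $V(z)$. They span it, by equality of dimensions.

Give $\Omega$ its uniform probability measure. Let $\nu$ be the coupling on $\Omega\times\Omega$ defined by

$$\nu(A\times A')=\mathbb E\big[\mathbb E(\mathbf 1_A|\mathcal M)\,\mathbb E(\mathbf 1_{A'}|\mathcal M)\big].$$

Both marginals are uniform. For bounded $u$ we have $\int|u(y)-u(z)|^2d\nu=2\,\mathbb E|u-\mathbb E(u|\mathcal M)|^2$. So a function is shared exactly when it takes equal values at $\nu$-a.e. pair.

Fix a $\nu$-typical pair $(y,z)$; only countably many shared functions are involved below. For $t=t_m$ with $m$ large, write $\nabla b(z)=\sum_is_i\nabla(b_i\circ\Phi_t)(z)$ as a finite sum. By (R1), the squared $\Sigma_1$-norm of $\nabla(b-\sum_is_i\,b_i\circ\Phi_t)$ is the same at $y$ and $z$. So the same expansion holds at $y$. Choose coefficients $s_j'$ for $b'$ in the same way. By (7), the rational function

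$$r_z(t)=\big[(I+tHK)^{-1}\nabla b\big]^\top K\big[(I+tHK)^{-1}\nabla b'\big]\Big|_z$$

satisfies, at this $t$,

$$r_z(t)=\sum_{i,j}s_is_j'\,(\nabla b_i^\top K\nabla b_j)(\Phi_tz).$$

By (R1) and (R2), this equals $r_y(t)$. The two rational functions agree at infinitely many points, so they are identical. Since $H$ is invertible, $\nabla b=HD\xi$ and $\nabla b'=HD'\xi$, we have

$$\lim_{t\to\infty}t^2r_z(t)=(\xi^\top DK^{-1}D'\xi)(z).$$

This proves (6).

By (R1), $\xi^\top\Sigma_1\xi$ is shared. By (6) and induction, so is $\xi^\top\Sigma_1(K^{-1}\Sigma_1)^k\xi$ for every $k\ge0$. Lagrange interpolation shows that, for each real $\lambda$,

$$\sum_{j:\ (K^{-1}\Sigma_1)_{jj}=\lambda}(\Sigma_1)_{jj}\,\xi_j^2\quad\text{is shared}.\tag{8}$$

Each $\xi_j$ is nonzero a.e., because its gradient is a column of $H$. In the reference model, $K^{-1}\Sigma_1=(\Sigma_2\Sigma_1^{-1}-I)^{-1}$ has $d$ distinct eigenvalues by (A2). If one were absent from the tilded model, the function in (8) would be positive a.e. on $E$ and zero on $\tilde E$. Then $\mathbf 1_E$ would be shared, which is false. So the two models have the same variance ratios.

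Apply a monomial change of the tilded coordinates so that $\tilde\Sigma_e=\Sigma_e$ for both $e$. Translate each model so that its window has centroid $0$. These changes preserve the hypotheses and the conclusion. *From now on, all objects in Steps 0–5 are those built from the normalized models.* Step 2 gives $|E|=|\tilde E|$. By (8), applied to $a$ and to $a'$, the map

$$\beta=(|\partial_1a|,\dots,|\partial_da|,|\partial_1a'|,\dots,|\partial_da'|)$$

is shared.

**Step 6: On the windows, $\Pi$ is a combination of sign maps.**

After deleting a null set, split $\Omega$ into finitely many Borel sets $\Omega_i$, according to the component and the signs of these $2d$ derivatives. By Step 3, $\beta$ is injective on each $\Omega_i$.

By (F4), a bounded Borel $u$ equals $h\circ\beta$ on $\Omega_i$ for a bounded Borel $h$ vanishing off $\beta(\Omega_i)$. Then $\Pi(u\mathbf 1_{\Omega_i})=(h\circ\beta)\,\Pi\mathbf 1_{\Omega_i}$. Put $\rho_i=\Pi\mathbf 1_{\Omega_i}$ and $\theta_i=(\beta|_{\Omega_i})^{-1}\circ\beta$. The function $\rho_i$ is real and vanishes a.e. where $\theta_i$ is undefined. For a.e. $y\in\Omega$ we obtain

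$$\Pi u(y)=\int u\,dm_y,\qquad m_y=\sum_i\rho_i(y)\,\delta_{\theta_iy}.$$

The points $\theta_iy$ are distinct. For bounded shared $b$ we also have $\Pi(b\mathbf 1_{\Omega_i})=b\rho_i$. Consequently, for each shared Borel $b$ and a.e. $y$,

$$b(p)=b(y)\quad\text{at every atom }p\text{ of }m_y.\tag{9}$$

For real $\psi$, the operator $\Pi Q_\psi$ is self-adjoint. Its kernel is $|E|^{-1}\int_{E_z}\psi(q(p-z))\,m_y(dp)$, which is therefore symmetric in $(y,z)$ a.e. Let $\psi$ range over a countable dense family. For a.e. $(y,z)$, this gives an equality of two signed atomic measures on $\mathbb R$. Distinct points $p$ give distinct values $q(p-z)$ for $z$ outside finitely many hyperplanes, so no atoms merge. Thus, for a.e. $(y,z)$:

$$\begin{gathered}\text{for each atom }p\in E_z\text{ of }m_y\text{ there is an atom }p'\in E_y\text{ of }m_z\\ \text{with}\quad q(p-z)=q(y-p')\quad\text{and}\quad m_y\{p\}=m_z\{p'\}.\end{gathered}\tag{10}$$

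*The maps $\theta_i$ are piecewise affine.* Let $A\subset\{\rho_i\ne0\}$ have positive measure and lie in one component. By (10), for some $j$, the identity $q(\theta_iy-z)=q(y-\theta_jz)$ holds on a positive-measure set of pairs with $y\in A$. By Fubini, there are affinely independent $z^0,\dots,z^d$ for which it holds simultaneously on a positive-measure subset of $A$. Subtract the identity for $z^0$ from the others. This shows that each $(z^l-z^0)^\top K^{-1}\theta_iy$ is affine in $y$ on that subset, so $\theta_i$ is affine there. By exhaustion, $\{\rho_i\neq0\}$ is, up to a null set, a countable union of sets on which $\theta_i$ is affine.

*Each affine piece extends to a whole window.* Let $\gamma$ be an affine map between two components, possibly equal, with windows $E'$ and $E''$. Suppose $m_y\{\gamma y\}\ne0$ on a positive-measure set $A\subset E'$. For a.e. $z\in E''$, apply (10) with $p=\gamma y$ for a.e. $y\in A$. The measure $m_z$ has finitely many atoms. Any atom $p'$ used for a positive-measure set of $y$ satisfies the polynomial identity

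$$q(\gamma y-z)=q(y-p')\qquad\text{for all }y.$$

Comparing quadratic terms shows that $\gamma$ is invertible. Comparing critical points gives $p'=\gamma^{-1}z$. Hence $m_y\{\gamma y\}=m_z\{\gamma^{-1}z\}$ for a.e. $(y,z)\in A\times E''$, and both sides equal a constant $\rho_\gamma\ne0$. Repeating the argument for $\gamma^{-1}$ gives $m_y\{\gamma y\}=\rho_\gamma$ for a.e. $y\in E'$. So $\gamma$ maps $E'$ onto $E''$ up to null sets. Both centroids are $0$, so $\gamma$ is linear.

*Each such $\gamma$ is a sign matrix.* By (9), $b\circ\gamma=b$ a.e. on $E'$ for every shared $b$. Apply this to the functions $\xi_j^2$, whose gradients $2\xi_j\nabla\xi_j$ form a basis a.e. It gives $\nabla(\xi_j^2)(y)=\gamma^\top\nabla(\xi_j^2)(\gamma y)$. By (R1), the $\Sigma_e$-Gram matrices of these bases at $y$ and at $\gamma y$ agree. Hence $\gamma\Sigma_e\gamma^\top=\Sigma_e$ for $e=1,2$, and Lemma A.1 applies.

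We conclude that

$$\Pi u(y)=\sum_\gamma\rho_\gamma\,u(\gamma y)\qquad(u\in L^2(\Omega),\ \text{a.e. }y\in\Omega).\tag{11}$$

The sum runs over the sign maps carrying $E_y$ onto $E$ or $\tilde E$ up to null sets, with $\rho_\gamma=0$ for those that did not occur above. By (5), $\rho_\gamma\ne0$ for some $\gamma$ from the tilded component to the reference component.

**Step 7: The drift and the sensor on the whole space.**

List as $\gamma_1,\dots,\gamma_n$ the sign maps from the reference component into $X$ that carry $E$ onto $E$ or $\tilde E$ up to null sets. By (B1), there is an open ball $U\subset E$ that misses the coordinate hyperplanes. For $w\in L^2(U)$, put $w^{(k)}=w\circ\gamma_k^{-1}$, extended by zero.

The functions $w^{(k)}$ have disjoint supports and equal norms. By (11), $\Pi w^{(k)}=\sum_lN_{lk}w^{(l)}$ for a real matrix $N$ independent of $w$. So $N$ is an orthogonal projection. Moreover, $N_{lk}\ne0$ for a pair in which $\gamma_k$ is the identity of the reference component and $\gamma_l$ maps into the tilded component.

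Take real vectors $\alpha\in\operatorname{ran}N$ and $\alpha'\in\ker N$. Take $v\in C_c^\infty(U)$ and $p\in\mathbb R^d$ with no zero coordinate. With $w=e^{ip\cdot z/\varepsilon}v$, define the Schwartz functions

$$u=S_\varepsilon\sum_k\alpha_kw^{(k)}\in R_0,\qquad u'=S_\varepsilon\sum_k\alpha_k'w^{(k)}\in R_0^\perp.$$

Since $(P_t^0u-u)/t\in R_t$ for all $t>0$, we have $\mathcal L^0u\in R_0$. Thus $\langle\mathcal L^0u,u'\rangle=0$. The operator $\Sigma_1:\nabla^2$ commutes with $S_\varepsilon$ and with sign maps, and it preserves supports. Its contribution is therefore a multiple of $\alpha\cdot\alpha'=0$. We obtain

$$\langle f\cdot\nabla u,u'\rangle=0.\tag{12}$$

By (2), $S_\varepsilon w=e^{i(p\cdot z-p^\top Kp/2)/\varepsilon}(S_\varepsilon v)(z-Kp)$, and $S_\varepsilon v\to v$ in the Schwartz topology. Multiply (12) by $\varepsilon$ and let $\varepsilon\downarrow0$. A cross term with $k\ne l$ is zero if the two maps end in different components. Otherwise $\gamma_kp\ne\gamma_lp$, and the term tends to zero by the Riemann–Lebesgue lemma. Put $f^{(k)}(z)=\gamma_k^{-1}f(\gamma_kz)$ and $F=\sum_k\alpha_k\alpha_k'f^{(k)}$. The remaining terms give

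$$\int F(z)\cdot p\;|v(z-Kp)|^2\,dz=0.$$

As $v$ is arbitrary, $F(y+Kp)\cdot p=0$ for a.e. $(y,p)\in U\times\mathbb R^d$. So for a.e. $z\in\mathbb R^d$, the vector $F(z)$ is orthogonal to $K^{-1}(z-y)$ for a.e. $y\in U$. These vectors span $\mathbb R^d$, so $F=0$ a.e.

Let $\alpha,\alpha'$ range over bases. For a.e. $z$ and each $j$, the real diagonal matrix $\operatorname{diag}_k(f^{(k)}_j(z))$ then maps $\operatorname{ran}N$ into itself. Being symmetric, it commutes with $N$. Hence

$$N_{lk}\ne0\ \Longrightarrow\ f^{(k)}=f^{(l)}\ \text{a.e.}$$

For bounded real Borel $h$ we also have $\langle(h\circ g)u,u'\rangle=0$. The same limit, without the factor $\varepsilon$, gives $\sum_k\alpha_k\alpha_k'\,h\circ g\circ\gamma_k=0$ a.e. Countably many $h$ separate the points of $\mathcal Y$, so as before

$$N_{lk}\ne0\ \Longrightarrow\ g\circ\gamma_k=g\circ\gamma_l\ \text{a.e.}$$

Apply both implications to the pair chosen above, and let $L$ be the matrix of $\gamma_l$. Restoring tildes, we have $\tilde f(Lz)=Lf(z)$ and $\tilde g(Lz)=g(z)$ a.e. Also $L\Sigma_eL^\top=\Sigma_e=\tilde\Sigma_e$. Undoing the normalization of Step 5 gives monomial equivalence. ∎

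### A.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* By continuity, $\tilde f(Lz+c)=Lf(z)$ everywhere. Differentiating gives $D\tilde f(Lz+c)=L\,Df(z)\,L^{-1}$. Conjugation by $L$ multiplies entries by nonzero numbers and relabels them by $\pi$. ∎

*Proof of Corollary 3.5.* Fix a schedule. For bounded Borel $b$ and $t>0$, we have $b(z_s)\to b(z_t)$ in probability as $s\to t$. For zero drift, this follows by approximating $b$ with continuous functions, since the densities of $z_s$ are uniformly bounded near time $t$. It extends to our drifts by the absolute continuity in (F1).

For distinct times $s_i$ and bounded Borel $h_i$,

$$\mathbb E\prod_ih_i(x_{s_i})=\mathbb E\prod_i(\Lambda h_i)(z_{s_i}).$$

Let groups of the $s_i$ coalesce. The laws of the noisy readings then determine all mixed moments of the bounded variables $(\Lambda h)(z_t)$ for $0<t\le T$, and hence their joint laws. Countably many $h$ determine a probability measure on $\mathcal Y$. So the measure-valued sensors satisfy (B4), and Theorem 3.2 applies. ∎
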